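# A SHORT PROOF OF THE HEATH–SUDDERTH THEOREM ON CONTINUOUS-TIME GAMBLING

Claude

*Autonomous unpublished manuscript*

## 1. Introduction.

Imagine that you gamble in continuous time and may choose both how to play and when to quit. At time $t$ you would like to switch to a plan which is nearly best for whatever fortune you then hold. Can all these plans, each with its own stopping time, be assembled into one? This question is the main difficulty in the general theory of Heath and Sudderth [6], which carries that of Dubins and Savage [2] over to continuous time.

The main general result of [6] describes the optimal returns $U$ and $V$ for a bounded Borel utility $u$. It has two halves. The first (Theorems 1 and 7 there) bounds $U$ and $V$ by suitable excessive functions which are right-continuous along paths. The second (Theorems 9 and 10) takes nearly all the work. It says that, for a measurable house on a complete separable metric space, $U$ and $V$ are universally measurable, and that they are excessive if the gambler may switch strategies. We prove both halves in full generality.

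For the second half, Heath and Sudderth round stopping times to dyadic grids, apply a discrete-time theorem of Strauch [8] on each grid, and pass to the limit. This is done in two lemmas, each with one argument for $U$ and another for $V$. The passage to the limit needs some regularity of $u$, and their Lemma 2 is false for general Borel $u$ (see Example 1 below).

The closest later work is that of El Karoui and Tan [3, 4] and Žitković [9], where the payoff is the integral of a fixed function on a path space. In [3, 4] the stopping time is made an extra coordinate. To treat $U$ that way, one must still show that the admissible joint laws of path and time form an analytic set, that they are stable under switching, and that any randomized stopping so admitted gains nothing. The return $V$ needs a further argument, since its payoff need not be the integral of any Borel function of the path.

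Our proof rests on one elementary lemma: a single Borel family of stopping times contains a version of every stopping time under every probability. A strategy and its stopping times are then just a point of a Polish space. One projection gives measurability and one selection gives excessiveness, for $U$ and $V$ together. No discrete-time theory, randomization, or limit of payoffs along grids is needed. Projection and selection are used as in [6] and [8], and the lemma adapts the classical idea of a universal set [7, Section 22]. For the fixed Wiener measure, a Polish space of stopping times is used by Bayraktar and Yao [1].

Section 2 has the definitions and the first half. Section 3 has the new proof of the second half. Section 4 gives the counterexample, and a short derivation of the value of the annulus problem which motivated [6].

## 2. Gambling problems and upper bounds.

Let $F$ be a topological space and $u$ a bounded Borel function on $F$. Write $\Omega$ for the set of right-continuous paths $\omega:[0,\infty)\to F$ with left limits. Put $X_t(\omega)=\omega(t)$ and $\omega_t(s)=\omega(t+s)$. The $X_s$ with $s\le t$ generate the $\sigma$-field $\mathcal B_t$, and all the $X_s$ generate $\mathcal B$. The integral of $h$ under a probability $\sigma$ is written $\sigma h$.

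A *gambling house* $\Gamma$ attaches to each $x\in F$ a nonempty set $\Gamma(x)$ of probabilities on $\mathcal B$, the *strategies available at* $x$. Each $\sigma\in\Gamma(x)$ must satisfy:

(i) $\sigma[X_0=x]=1$;

(ii) for each $t$, the shifted path $\omega_t$ has a regular conditional distribution $\sigma_t(\omega)$ given $\mathcal B_t$, and $\sigma_t(\omega)\in\Gamma(X_t(\omega))$ for $\sigma$-almost every $\omega$.

A *stopping time* is a map $\tau:\Omega\to[0,\infty]$ with $[\tau<s]\in\mathcal B_s$ for all $s>0$. Equivalently, $[\tau\le s]\in\mathcal B_{s+}$ for all $s\ge 0$. In suprema and infima involving $\sigma$, only $\sigma$-almost surely finite stopping times are allowed. We set $u(X_\infty)=0$. (As in [6], $X_\tau$ is understood to be measurable. This is automatic for metrizable $F$.) Define

$$u(\sigma)=\inf_{\tau'}\,\sup_{\tau\ge\tau'}\sigma u(X_\tau),$$

$$U(x)=\sup_{\sigma\in\Gamma(x)}\,\sup_\tau\,\sigma u(X_\tau),\qquad V(x)=\sup_{\sigma\in\Gamma(x)}u(\sigma).$$

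For a bounded Borel $Q$, define $Q(\sigma)$ in the same way as $u(\sigma)$.

A function is *universally measurable* if it is measurable for the completion of every Borel probability. A bounded, universally measurable $Q$ is *excessive* if $\sigma Q(X_t)\le Q(x)$ whenever $\sigma\in\Gamma(x)$ and $t\ge0$.

The first half is proved in [6] by quoting the optional sampling theorem. The familiar telescoping sum behind that theorem gives it directly.

**Theorem 1:** Let $Q$ be bounded, Borel and excessive, with $t\mapsto Q(X_t)$ almost surely right-continuous under each available strategy. If $Q\ge u$, then $Q\ge U$. If $Q(\sigma)\ge u(\sigma)$ for each available $\sigma$, then $Q\ge V$.

**Proof:** Let $\sigma\in\Gamma(x)$, let $\tau$ be a $\sigma$-almost surely finite stopping time, and put $\tau_m=\min\{m,(\lfloor m\tau\rfloor+1)/m\}$. Then

$$Q(X_{\tau_m})-Q(X_0)=\sum_{k=0}^{m^2-1}1_{[\tau\ge k/m]}\bigl(Q(X_{(k+1)/m})-Q(X_{k/m})\bigr).$$

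Since $[\tau\ge k/m]\in\mathcal B_{k/m}$, each term has nonpositive expectation by (ii) and excessiveness. Right-continuity and bounded convergence give $\sigma Q(X_\tau)\le Q(x)$. Hence also $Q(\sigma)\le Q(x)$, and both assertions follow. $\square$

## 3. The optimal returns in a measurable house.

From now on $F$ is a complete separable metric space. With the Skorohod topology, $\Omega$ is Polish and has Borel $\sigma$-field $\mathcal B$ [5, Chapter 3]. The set $P$ of probabilities on $\mathcal B$ is Polish under weak convergence. The house is *measurable* if $\{(x,\sigma):\sigma\in\Gamma(x)\}$ is Borel in $F\times P$.

Of the switching assumption A of [6], only the case of a constant time is needed:

(A) Let $\sigma\in\Gamma(x)$ and $t\ge0$, and let $p$ be the law of $X_t$ under $\sigma$. Let $y\mapsto\eta_y$ be a Borel map from $F$ to $P$ with $\eta_y\in\Gamma(y)$ for $p$-almost every $y$. Then some $\mu\in\Gamma(x)$ agrees with $\sigma$ on $\mathcal B_t$ and has $\mu_t(\omega)=\eta_{X_t(\omega)}$ for $\mu$-almost every $\omega$.

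Here is the main theorem.

**Theorem 2:** Let $\Gamma$ be a measurable gambling house on a complete separable metric space, and let $u$ be bounded and Borel. Then $U$ and $V$ are universally measurable. If (A) holds, they are also excessive.

We use two textbook facts about Polish spaces $Y$ and $Z$.

(F1) If $h$ is bounded and Borel on $Z\times\Omega$, then $(\sigma,z)\mapsto\int h(z,\omega)\,\sigma(d\omega)$ is Borel on $P\times Z$ [7, 17.25].

(F2) The projection on $Y$ of a Borel set $E\subseteq Y\times Z$ is universally measurable. If this projection is all of $Y$ and $p$ is a probability on $Y$, there is a Borel map $z:Y\to Z$ with $(y,z(y))\in E$ for $p$-almost every $y$ [7, 18.1 and 21.10].

**Lemma 1:** There are a Polish space $C$, with Borel $\sigma$-field $\mathcal C$, and stopping times $T_a$, $a\in C$, such that

(a) $\{(a,\omega):T_a(\omega)<s\}\in\mathcal C\otimes\mathcal B_s$ for every $s>0$;

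(b) for every $\sigma\in P$ and every stopping time $\tau$, some $a\in C$ has $\sigma[T_a=\tau]=1$.

**Proof:** Let $r$ range over the positive rationals and $k$ over the positive integers. By right-continuity, $\mathcal B_r$ is generated by the $X_q$ with rational $q\le r$, and hence by a countable field $\mathcal A_r$. Let $C$ be the set of arrays $a=(a_{r,k})$ with $a_{r,k}\in\mathcal A_r$. It is a countable product of countable discrete spaces, so it is Polish. Put

$$T_a(\omega)=\inf\{r:\ \omega\in a_{r,k}\text{ for all large }k\},$$

with $\inf\emptyset=\infty$. The set in (a) is

$$\bigcup_{r<s}\ \liminf_k\ \{(a,\omega):\omega\in a_{r,k}\},$$

and each set in braces is a countable union of rectangles $\{a:a_{r,k}=A\}\times A$ with $A\in\mathcal A_r$. This proves (a), and shows that each $T_a$ is a stopping time.

Given $\sigma$ and $\tau$, choose $a_{r,k}$ in the generating field $\mathcal A_r$ with $\sigma(a_{r,k}\,\triangle\,[\tau<r])\le2^{-k}$. By the Borel–Cantelli lemma, $T_a=\inf\{r:\tau<r\}=\tau$ almost surely. $\square$

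**Proof of Theorem 2:** We first put $U$ and $V$ in a common form. If $\tau\ge n$, then $\tau\vee\tau'=\tau$ outside $[\tau'>n]$. So

$$u(\sigma)\le\sup_{\tau\ge n}\sigma u(X_\tau)\le\sup_{\tau\ge\tau'}\sigma u(X_\tau)+2\|u\|_\infty\,\sigma[\tau'>n].$$

Letting $n\to\infty$ and then taking the infimum over $\tau'$ gives $u(\sigma)=\inf_n\sup_{\tau\ge n}\sigma u(X_\tau)$, an identity also noted in [6]. Thus both returns have the form

$$W(x)=\sup_{\sigma\in\Gamma(x)}\ \inf_{n\in I}\ \sup_\tau\ \sigma u(X_{n\vee\tau}),\tag{1}$$

with $I=\{0\}$ for $U$ and $I=\{0,1,2,\dots\}$ for $V$.

Let $D$ be the set of $(x,\sigma,c)\in F\times P\times C^I$ such that $\sigma\in\Gamma(x)$ and $\sigma[T_{c_n}<\infty]=1$ for all $n\in I$. Put

$$g(\sigma,c)=\inf_{n\in I}\ \sigma u\bigl(X_{n\vee T_{c_n}}\bigr).$$

The map $(s,\omega)\mapsto X_s(\omega)$ is Borel by right-continuity. So $D$ and $g$ are Borel, by Lemma 1(a) and (F1). For a given $\sigma$, Lemma 1(b) lets us choose each $c_n$ so that $T_{c_n}$ comes within $\epsilon$ of the $n$th inner supremum in (1). Therefore

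$$W(x)=\sup\{g(\sigma,c):(x,\sigma,c)\in D\}.\tag{2}$$

For each real $v$, the set $[W>v]$ is thus the projection of the Borel set $D\cap[g>v]$. By (F2), $W$ is universally measurable.

Now assume (A). Fix $\sigma\in\Gamma(x)$, $t\ge0$ and $\epsilon>0$, and let $p$ be the law of $X_t$ under $\sigma$. Lowering $W$ to $-\|u\|_\infty$ on a suitable Borel $p$-null set gives a Borel function $w\le W$. By (2), the Borel set

$$\{(y,\eta,c)\in D:\ g(\eta,c)>w(y)-\epsilon\}$$

projects onto $F$. Let $y\mapsto(\eta_y,c(y))$ be the Borel map which (F2) supplies for this set and $p$. Let $\mu\in\Gamma(x)$ be the strategy which (A) supplies for $y\mapsto\eta_y$. For $n\in I$, put

$$\tau_n(\omega)=t+\bigl(n\vee T_{c_n(X_t(\omega))}(\omega_t)\bigr).$$

For each $s>0$, the map $\omega\mapsto(c_n(X_t(\omega)),\omega_t)$ is measurable from $\mathcal B_{t+s}$ to $\mathcal C\otimes\mathcal B_s$. So $\tau_n$ is a stopping time by Lemma 1(a).

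Under $\mu$, the pair $(X_t(\omega),\omega_t)$ has law $p(dy)\,\eta_y(d\omega')$. Hence $\tau_n$ is $\mu$-almost surely finite, and

$$\mu u(X_{\tau_n})=\int\eta_y u\bigl(X_{n\vee T_{c_n(y)}}\bigr)\,p(dy)\ \ge\ \int g(\eta_y,c(y))\,p(dy)\ \ge\ \sigma W(X_t)-\epsilon .$$

Since $\tau_n\ge n$ and $\mu$ does not depend on $n$, formula (1) gives $W(x)\ge\sigma W(X_t)-\epsilon$. Let $\epsilon\downarrow0$. $\square$

## 4. Examples.

The first example shows that dyadic stopping times do not suffice for Borel utilities, and that "universally measurable" cannot be replaced by "Borel" in Theorem 2.

**Example 1.** Let $F=[0,1]\times(\mathbb R/\mathbb Z)$. At $x=(y,z)$, the only available strategy is the point mass $\sigma^x$ at the path $t\mapsto(y,z+t)$. The map $x\mapsto\sigma^x$ is continuous, and the house is measurable and satisfies (A). Let $u$ be the indicator of a Borel set $E$. Under a point mass every stopping time is almost surely constant. So $U(y,z)$ and $V(y,z)$ equal $1$ if $y$ lies in the projection of $E$ on $[0,1]$, and equal $0$ otherwise.

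If $E=[0,1]\times\{1/3\}$, then $U=V=1$, but from $(0,0)$ every dyadic stopping time earns $0$.

If instead $E$ has a non-Borel projection, then $U$ and $V$ are not Borel. Consequently neither $\sigma\mapsto\sup_\tau\sigma u(X_\tau)$ nor $\sigma\mapsto u(\sigma)$ is Borel, contrary to Lemma 2 of [6].

**Example 2.** This is the annulus problem. The formula and the nearly optimal controls below are those of [6]. The verification uses Itô's formula, as is now standard in singular control, in place of the local estimates of [6].

Let $B$ be Brownian motion in $\mathbb R^N$, $N\ge3$, started at $x$. A control is a right-continuous adapted process $f$ with $f_0=0$ and total variation at most $b$. The position is $Y=B+f$. The remaining fuel $b_t$ is $b$ minus the variation of $f$ on $[0,t]$. Play ends in a win when $|Y|=1$ and in a loss when $|Y|=R$, and jumps across these spheres are forbidden. We treat the nontrivial case $b>0$, $1+b<|x|<R$.

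Put $s(\rho)=-\rho^{2-N}$. On the convex set $K=\{(\rho,\beta):0\le\beta\le b,\ 1+\beta\le\rho\le R\}$, define

$$\lambda(\rho,\beta)=\frac{s(\rho)-s(1+\beta)}{s(R)-s(1+\beta)},\qquad L(\rho,\beta)=\lambda(\rho,\beta)\exp\Bigl(-\int_0^\beta\frac{s'(R)\,dv}{s(R)-s(1+v)}\Bigr).$$

We show that the supremum of the probability of winning is $1-L(|x|,b)$.

Write $L=k(\beta)\,(s(\rho)-s(1+\beta))$, where $k>0$. Differentiation gives

$$L_\rho+L_\beta=k(\beta)\bigl[s'(\rho)-\lambda s'(R)-(1-\lambda)s'(1+\beta)\bigr].$$

This is nonpositive, because $s(\rho)=\lambda s(R)+(1-\lambda)s(1+\beta)$ and $s'=(N-2)|s|^{(N-1)/(N-2)}$ is a convex function of $s$. Thus

$$0<L_\rho\le-L_\beta\quad\text{on }K.\tag{3}$$

Take any control, and let $\kappa$ be the first time that $|Y_t|=R$ or $|Y_t|\le1+b_t$. It is almost surely finite, since $B$ is unbounded and $f$ is bounded. The process $|Y_t|-b_t$ has no downward jumps, so $(|Y_t|,b_t)\in K$ for $t\le\kappa$.

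The function $L(|y|,\beta)$ is harmonic in $y$. By Itô's formula, $L(|Y_{t\wedge\kappa}|,b_{t\wedge\kappa})$ is therefore a martingale plus

$$\int_0^{t\wedge\kappa}\Bigl(L_\rho\,\frac{Y}{|Y|}\cdot df^c-L_\beta\,|df^c|\Bigr)+\sum_{0<v\le t\wedge\kappa}\Delta L(|Y_v|,b_v),$$

where $f^c$ is the continuous part of $f$. The integral is nonnegative by (3). Each jump joins two points of $K$ with $|\Delta\rho|\le-\Delta\beta$, so (3) along the segment between them gives $\Delta L\ge0$. Since $L\le1$, and $L=0$ where $\rho=1+\beta$, letting $t\to\infty$ yields

$$L(|x|,b)\le \mathbb E\,L(|Y_\kappa|,b_\kappa)\le\Pr[\text{loss}].$$

For the reverse inequality, let $\delta=b/n$. Whenever the particle is about to reach the outer sphere with fuel left, move it radially inward by $\delta$. As soon as $|Y_t|=1+b_t$, move it to the inner sphere. Play ends almost surely. Uncontrolled motion from radius $\rho$ reaches radius $R$ before $1+\beta$ with probability $\lambda(\rho,\beta)$. By the strong Markov property, this control loses with probability

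$$\lambda(|x|,b)\prod_{j=0}^{n-1}\lambda(R-\delta,j\delta)=\lambda(|x|,b)\prod_{j=0}^{n-1}\Bigl(1-\frac{\delta\,s'(R)}{s(R)-s(1+j\delta)}+O(\delta^2)\Bigr).$$

The error terms are uniform in $j$, so this tends to $L(|x|,b)$ as $n\to\infty$.
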